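# The Denoising Loss Defines a Force Field with Provable Transition Rates and Relaxation Times

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion models are increasingly used as force fields for coarse-grained molecular dynamics, usually through their score at or near zero noise. Standard error bounds for such dynamics cover a rare transition only when the force error is exponentially small in the barrier height. Here, we take the denoising loss of a single configuration as its potential energy and prove that it reproduces kinetics with no temporal or Fokker–Planck supervision. Assume that the scores grow at most linearly. Let $g$ be the largest mean squared score error, integrated over noise levels, among ensembles within relative entropy $B$ of equilibrium. This is a stronger measure than the training loss. For overdamped dynamics in any dimension, every transition with a Lipschitz committor and kinetic barrier $B\ge6g$ has its rate reproduced within a factor $\exp(2\sqrt{gB}+g)$. The constant 2 is optimal among all constructions that are exact for exact scores. Under smoothness, curvature and small-error conditions, bounds of the same form control the relaxation of all bounded observables, at any friction. For Lipschitz scores, entire trajectories are controlled by errors averaged over the training distribution. All kinetic results concern continuous-time dynamics.

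## 1 Introduction

Coarse-grained molecular dynamics (CGMD) describes a molecule by a few collective coordinates $x\in\mathbb R^d$. Their equilibrium density $q$ defines the potential of mean force $U^*=-\log q$, in units with $k_{\rm B}T=1$ and unit masses. A generative model can sample $q$ directly. The reason to simulate is to learn what independent samples do not show: how often a protein folds, and how long it stays in each state.

Arts et al. [1] observed that the low-noise score of a diffusion model can serve as a force. Plainer et al. [2] found that the resulting simulations can be wrong even when the generated samples are right, and added a Fokker–Planck penalty. Nie et al. [3] proposed spatiotemporal energy consistency (STEC), which supervises the derivative of the energy in diffusion time. They bounded the equilibrium error by a spatial plus a temporal error, and reported accurate transition patterns in experiments. Their theorem does not address those patterns.

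Existing theory is weakest for slow processes. Girsanov's theorem bounds the relative entropy between trajectories of length $T$ by a multiple of $T\varepsilon^2$, where $\varepsilon$ is the root-mean-square force error [4–6]. To reach a transition over a barrier $B$, it needs $\varepsilon^2$ of order $e^{-B}$. The long-time bound of Yang and Wibisono [7] divides the squared error by the log-Sobolev constant, which is just as small. It is therefore unclear whether a diffusion model of moderate accuracy determines rare-event kinetics at all.

Here, we show that it does, provided its errors remain moderate on ensembles as rare as the transition. We change how the potential is extracted and leave the training alone. The potential is the denoising loss of one configuration, integrated over noise levels. This function is the familiar negative evidence lower bound [8–11], and its equilibrium accuracy follows quickly from that literature. Our contribution is its kinetics.

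The main result is a sharp square-root law for overdamped transition rates (Theorem 1). Under its hypotheses, a squared score error of order $1/B$ gives the rate up to a constant factor. We then exclude spurious slow relaxation under curvature bounds (Theorem 2), and bound trajectory errors for Lipschitz scores (Theorem 3). Throughout, the reference is Langevin dynamics on $U^*$. The difference between that dynamics and atomistic motion is a separate question.

## 2 Methodology

### 2.1 The Denoising Potential

Let $\phi$ be the standard Gaussian density and let $Z\sim\phi$. The variance-preserving perturbation of $x$ is

$$X_t=\alpha_tx+\sigma_tZ,\qquad \alpha_t=e^{-t/2},\qquad \sigma_t^2=1-e^{-t},\qquad t>0.$$

Other schedules are changes of the variable $t$. Write $P_tf(x)=\mathbb Ef(X_t)$, and let $\mu_t$ be the law of $X_t$ when $x\sim\mu$.

The exact score is $s_t^*=\nabla\log q_t$. The model is any vector field $s_t$, conservative or not, and $\delta_t=s_t-s_t^*$ is its error. A model trained on a finite interval is extended by $s_t(y)=-y$. We always impose the growth condition (A1) of Appendix B.1.

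The **denoising potential** and its Boltzmann distribution are

$$U(x)=-\log\phi(x)+\frac12\int_0^\infty\mathbb E\left[\Big|s_t(X_t)+\frac Z{\sigma_t}\Big|^2-\Big|\frac Z{\sigma_t}-X_t\Big|^2\right]dt,\qquad \hat q=e^{I-U},\tag{1}$$

where $I=-\log\int e^{-U}$. The first square is the denoising score matching (DSM) loss at $x$. The second is the same loss for the Gaussian model, and makes the integral converge.

The score error seen from one configuration, and its equilibrium mean, are

$$G(x)=\frac12\int_0^\infty P_t|\delta_t|^2(x)\,dt,\qquad J=\mathbb E_qG.$$

Thus $J$ is half the likelihood-weighted excess DSM loss, plus any terminal mismatch.

### 2.2 Free-Energy Characterization of the Potential Error

Let $\mathcal P$ be the set of densities with finite second moment and finite entropy.

**Proposition 1 (Potential error).** *The function $U$ is continuous, and equals $U^*$ when $s=s^*$. Moreover, $0\le I\le J$ and $D_{\rm KL}(q\|\hat q)=J-I$. For every $\mu\in\mathcal P$,*

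$$\big|\mathbb E_\mu[U-U^*-G]\big|\le2\sqrt{D_{\rm KL}(\mu\|q)\;\mathbb E_\mu G}.\tag{2}$$

The proof is in Appendix B.1. Inequality (2) applies to every ensemble, including the transition-state ensemble. It involves the free energy of that ensemble and the score error around it, but no path connecting it to a basin. This motivates the definition

$$g(B)=\sup\{\mathbb E_\mu G:\ \mu\in\mathcal P,\ D_{\rm KL}(\mu\|q)\le B\}.\tag{3}$$

We have $J=g(0)\le g(B)\le\sup G$. The Gibbs variational principle also gives $g(B)\le c^{-1}(B+\log\mathbb E_qe^{cG})$ for every $c>0$.

### 2.3 Practical Implementation

Put $r_t(y)=s_t(y)+y$, and draw $t$ from the probability density $\alpha_t/(\pi\sigma_t)$. Then $U=-\log\phi+\mathbb E\ell$, where

$$\ell(x)=\frac{\pi\sigma_t}{\alpha_t}\Big[\tfrac12|r_t|^2+r_t\cdot\Big(\frac Z{\sigma_t}-X_t\Big)\Big],\qquad \nabla\ell(x)=\pi\big[(\nabla r_t)^{\!\top}(\sigma_ts_t+Z)-\sigma_tr_t\big],$$

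with all fields evaluated at $X_t$. For Lipschitz scores, $|\nabla\ell|\le C(1+|x|+|Z|)$. Hence $-x-\nabla\ell$ is an unbiased force estimate with finite variance. It costs one network evaluation and one vector–Jacobian product.

The factorized Metropolis filter [12, 13] turns these estimates into a chain that preserves $\hat q$ exactly. Propose $x'$ from a kernel reversible for $\phi$, and accept with probability $\exp(-\mathbb E[\ell(x')-\ell(x)]_+)$. The ratio of forward to backward acceptance is $\exp(\mathbb E\ell(x)-\mathbb E\ell(x'))$, which gives detailed balance. The bound on $\nabla\ell$ lets Poisson thinning carry out the test with finitely many network calls.

## 3 Results and Discussions

### 3.1 Transition Rates Across Arbitrary Barriers

Let the cores $S_0,S_1$ be closed sets at positive distance. For a density $w$, define

$$k(w)=\inf\Big\{\int|\nabla f|^2w:\ f\text{ Lipschitz},\ f|_{S_0}=0,\ f|_{S_1}=1\Big\}.\tag{4}$$

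This is the rate of transition path theory [14, 15]. It counts transitions from $S_0$ to $S_1$ per unit time in the stationary overdamped dynamics $dx=\nabla\log w\,d\tau+\sqrt2\,dW$. The minimizer is the committor.

**Theorem 1 (Square-root law for rates).** *Assume (A1). Suppose that $k(q)>0$ is attained at a Lipschitz committor $h$. Let $B>0$ satisfy $\|\nabla h\|_\infty^2\le e^Bk(q)$, and suppose that $g=g(B)\le B/6$. Then*

$$\Big|\log\frac{k(q)}{k(\hat q)}-(g-I)\Big|\le2\sqrt{gB}.\tag{5}$$

*In particular,*

$$e^{-2\sqrt{gB}-g}\le\frac{k(\hat q)}{k(q)}\le e^{2\sqrt{gB}}.$$

The quantity $\|\nabla h\|_\infty^2$ plays the role of an attempt frequency, so we call the smallest admissible $B$ the kinetic barrier. No dimension, mixing constant or derivative of the network appears in the bound. No low-temperature limit or saddle-point structure is required.

For example, $B=20$ and $g=0.01$ give the rate within a factor 2.5. More generally, if $g\le\eta^2B$ with $\eta^2\le1/6$, the error in the logarithm of the rate is at most the fraction $2\eta+\eta^2$ of the barrier.

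The law cannot be improved by extracting the potential differently.

**Proposition 2 (Optimality).** *Let $q^a=\frac12\mathcal N(-a,1)+\frac12\mathcal N(a,1)$, with cores $(-\infty,-1]$ and $[1,\infty)$. Fix $\eta\ne0$. Take the target $q^a$ and let the model be the exact score of $q^{a+\eta}$. As $a\to\infty$, the kinetic barrier $B$ diverges, $g(B)$ stays bounded, and*

$$\log\frac{k(q^a)}{k(q^{a+\eta})}=\operatorname{sign}(\eta)\,(2+o(1))\sqrt{g(B)B}.$$

Any construction that recovers a potential from its exact scores must incur this error. Both results are proved in Appendix B.3.

### 3.2 Relaxation Times at Any Friction

Correct rates between known states do not exclude new traps elsewhere. To address this, define

$$\Sigma(w)=\sup\Big\{\operatorname{Cov}_w(O,f)^2:\ 0\le O\le1,\ f\in C_c^\infty,\ \int|\nabla f|^2w\le1\Big\}.$$

By the spectral theorem, this is the largest integrated autocovariance $\int_0^\infty\operatorname{Cov}(O(x_0),O(x_\tau))\,d\tau$ of a $[0,1]$-valued observable under overdamped dynamics. It sets the simulation length needed to converge populations. If $q$ has spectral gap $\lambda$, then $\Sigma(q)\le1/(4\lambda)$.

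CGMD is normally run with inertia and friction $\gamma>0$:

$$dx=v\,d\tau,\qquad dv=-\nabla U(x)\,d\tau-\gamma v\,d\tau+\sqrt{2\gamma}\,dW.\tag{6}$$

For the stationary solution, put

$$\Sigma_\gamma(\hat q)=\sup_{0\le O\le1}\ \limsup_{\epsilon\downarrow0}\int_0^\infty e^{-\epsilon\tau}\operatorname{Cov}(O(x_0),O(x_\tau))\,d\tau.$$

**Theorem 2 (No spurious slow relaxation).** *Assume (A1). Let $U^*$ be smooth with $\nabla^2U^*\succeq-L\,\mathrm{Id}$, where $L\ge0$, and let $q$ have spectral gap $\lambda>0$. Let $B>0$ satisfy $e^B\ge1+L/\lambda$, and suppose that $g=g(B)\le B/64$. Then*

$$\Sigma(\hat q)\le22\,\lambda^{-1}e^{5\sqrt{gB}}.\tag{7}$$

*If $U$ is also smooth with $\nabla^2U\succeq-L\,\mathrm{Id}$, then for every $\gamma>0$,*

$$\gamma\,\Sigma(\hat q)\le\Sigma_\gamma(\hat q)\le\Big(\gamma+\frac L\gamma\Big)\Sigma(\hat q)+\frac1{4\gamma}.\tag{8}$$

Take $B=\max\{8,\log(1+L/\lambda)\}$. Then $g(B)\le1/B$ gives both $D_{\rm KL}(q\|\hat q)\le J$ and $\Sigma(\hat q)=O(1/\lambda)$. The required accuracy is logarithmic in the relaxation time. The bound of [7], which uses only the zero-noise score, requires a squared error of order $\lambda$ or smaller.

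There is a matching lower bound for two-state systems. If the hypotheses of Theorem 1 hold and both cores have probability at least $e^{-B}$, then

$$\Sigma(\hat q)\ge\frac{\min_iq(S_i)^2}{4k(q)}\,e^{-6\sqrt{gB}-2g}.\tag{9}$$

Suppose that both cores are well populated and $k(q)$ is comparable to $\lambda$. Then (7)–(9) determine $\Sigma_\gamma(\hat q)$ within $e^{O(\sqrt{gB})}$ and a prefactor that does not grow with the barrier. The proofs are in Appendix B.4.

### 3.3 Trajectory Accuracy from Training-Distribution Errors

On shorter time scales, no control of rare ensembles is needed. Write $\operatorname{Ent}(f)=\mathbb E[f\log f]-\mathbb Ef\log\mathbb Ef$. For an integer $N\ge0$, set

$$\mathcal E_N=\int_{2^{-N}}^\infty\frac{\mathbb E_{q_t}|\delta_t|^2+\operatorname{Ent}_{q_t}(|\delta_t|^2)}{\min(t,1)}\,dt.$$

Since $\operatorname{Ent}(f)\le\mathbb Ef\,\log(\mathbb Ef^2/(\mathbb Ef)^2)$, this is a reweighted excess DSM loss up to the logarithm of a kurtosis.

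**Theorem 3 (Trajectory bound).** *Assume (A1), the $L$-Lipschitz condition (A2), and $J\le\frac12$. Let $\mathbb P$ and $\mathbb P^*$ be the laws on $[0,T]$ of (6) with potentials $U$ and $U^*$, both started from $q\otimes\phi$. For every $\gamma>0$ and $N\ge0$,*

$$\mathrm{TV}(\mathbb P,\mathbb P^*)\le\sqrt{2J}+\sqrt{\frac T\gamma}\Big(\sqrt{(N+1)\mathcal E_N}+3L\sqrt{d\,2^{-N}}\Big).$$

Suppose that $\mathbb E_{q_t}|\delta_t|^2\le\varepsilon^2e^{-t}$ with bounded kurtosis, and choose $N\approx\log_2(dL^2/\varepsilon^2)$. Trajectories are then accurate for times of order $\gamma/\varepsilon^2$, up to logarithms. This is the Girsanov horizon of a force with error $\varepsilon$. It holds although the force contains the network Jacobian, whose accuracy we have not assumed. The proof is in Appendix B.5.

## 4 Conclusions

Under the stated hypotheses, the spatial scores of a diffusion model determine a conservative force field with controlled equilibrium, transition rates, relaxation times and trajectories. For overdamped rates, the error in the exponent grows as the square root of the barrier, with an optimal constant.

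Three limitations remain. First, Theorems 1 and 2 use $g(B)$, which the ordinary training loss does not bound. Second, the sharp rate law is proved only for overdamped dynamics. Third, we have not analyzed time discretization with noisy forces or run simulations, so the practical cost relative to STEC is untested.

## References

1. M. Arts et al. Two for one: Diffusion models and force fields for coarse-grained molecular dynamics. *J. Chem. Theory Comput.*, 2023.
2. M. Plainer et al. Consistent sampling and simulation: Molecular dynamics with energy-based diffusion models. *NeurIPS*, 2025.
3. Y. Nie, L. Wang, H. Zhang, C. Liu, D. Hu. Spatiotemporal energy consistency enables reliable coarse-grained molecular dynamics from diffusion models. arXiv:2611.10517.
4. P. Dupuis, M. Katsoulakis, Y. Pantazis, P. Plecháč. Path-space information bounds for uncertainty quantification and sensitivity analysis of stochastic dynamics. *SIAM/ASA J. Uncertain. Quantif.*, 2016.
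5. H. Lee, J. Lu, Y. Tan. Convergence for score-based generative modeling with polynomial complexity. *NeurIPS*, 2022.
6. F. Koehler, H. Lee, T.-D. Vuong. Efficiently learning and sampling multimodal distributions with data-based initialization. arXiv:2411.09117.
7. K. Y. Yang, A. Wibisono. Convergence of the inexact Langevin algorithm in KL divergence with application to score-based generative models. arXiv:2211.01512.
8. Y. Song, C. Durkan, I. Murray, S. Ermon. Maximum likelihood training of score-based diffusion models. *NeurIPS*, 2021.
9. C.-W. Huang, J. H. Lim, A. Courville. A variational perspective on diffusion-based generative models and score matching. arXiv:2106.02808.
10. D. Kingma, T. Salimans, B. Poole, J. Ho. Variational diffusion models. arXiv:2107.00630.
11. X. Kong, R. Brekelmans, G. Ver Steeg. Information-theoretic diffusion. arXiv:2302.03792.
12. M. Michel, S. Kapfer, W. Krauth. Generalized event-chain Monte Carlo. *J. Chem. Phys.*, 2014.
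13. R. Cornish et al. Scalable Metropolis–Hastings for exact Bayesian inference with large datasets. *ICML*, 2019.
14. W. E, E. Vanden-Eijnden. Transition-path theory and path-finding algorithms for the study of rare events. *Annu. Rev. Phys. Chem.*, 2010.
15. A. Bovier, F. den Hollander. *Metastability: A Potential-Theoretic Approach*. Springer, 2015.
16. F. Guth, Z. Kadkhodaie, E. Simoncelli. Learning normalized image densities via dual score matching. *NeurIPS*, 2025.
17. H. Yu et al. Learning energy-based models from stochastic interpolants using spatiotemporal differences. arXiv:2605.26850.
18. S. Verdú. Mismatched estimation and relative entropy. *IEEE Trans. Inf. Theory*, 2010.
19. A. Graikos, N. Malkin, N. Jojic, D. Samaras. Diffusion models as plug-and-play priors. *NeurIPS*, 2022.
20. B. Feng, K. Bouman. Efficient Bayesian computational imaging with a surrogate score-based prior. arXiv, 2023.
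21. D. Y. Cao, A. Y. Chen, K. Sridharan, Y. Wu. On the robustness of Langevin dynamics to score function error. arXiv:2603.11319.
22. R. Atar, K. Chowdhary, P. Dupuis. Robust bounds on risk-sensitive functionals via Rényi divergence. *SIAM/ASA J. Uncertain. Quantif.*, 2015.
23. M. Hairer, G. Pavliotis. From ballistic to diffusive behavior in periodic potentials. *J. Stat. Phys.*, 2008.
24. D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.
25. B. Helffer, F. Nier. *Hypoelliptic Estimates and Spectral Theory for Fokker–Planck Operators and Witten Laplacians*. Springer, 2005.

# Appendix

## A Related Work

### A.1 Diffusion models as force fields

The methods of [1–3] read the force from a single noise level. Temporal supervision also appears in general energy-based modeling [16, 17]. These approaches give a cheap deterministic force, which (1) does not. The theorem of [3] concerns equilibrium only, and its temporal term involves the normalized model density, hence the partition function.

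### A.2 Denoising losses as likelihoods

Formula (1) is the continuous-time variational bound [8–10], written relative to a Gaussian as in Kong et al. [11]. They also prove its exactness for exact denoisers. Identity (10) below is a form of Verdú's mismatched-estimation formula [18], and we claim no novelty for the equilibrium part of Proposition 1. The same loss has served as a prior in inverse problems [19, 20]. We know of no earlier kinetic guarantee for it.

### A.3 Dynamics with inexact forces

Finite-time guarantees under mean-square force errors appear in [5, 6], and Cao et al. [21] show that such errors alone do not make Langevin sampling reliable. Bounding rare-event probabilities through exponential moments is a standard device [22]. Our rate proof combines it with the Dirichlet and Thomson principles [15]. The new step is to obtain the needed moments of the energy error on the transition-state ensemble, with sharp constants, from spatial score errors alone. Inequality (8) is analogous to the comparison of diffusion coefficients in [23].

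## B Technical Details

### B.1 Assumptions and proof of Proposition 1

**Assumptions.**

- **(A1)** We have $q\in\mathcal P$. The fields $r_t(y)=s_t(y)+y$ and $r_t^*(y)=s_t^*(y)+y$ are jointly measurable and bounded in norm by $C\alpha_t(1+|y|)$.
- **(A2)** The fields $s_t$ for $t>0$ and $s_t^*$ for $t\ge0$ are $C^1$ in $y$, with Jacobians of operator norm at most $L$.

The constant $C$ enters none of the theorems, and only Theorem 3 uses (A2). The conditions on $q$ hold, for example, for a compactly supported law convolved with an isotropic Gaussian. When $U$ is not differentiable, overdamped dynamics is understood through its Dirichlet form.

*Proof of Proposition 1.* Expanding the squares in (1) gives

$$U=-\log\phi+\int_0^\infty\mathbb E\big[\tfrac12|r_t(X_t)|^2+r_t(X_t)\cdot(Z/\sigma_t-X_t)\big]dt.$$

The integrand is continuous in $x$, being a Gaussian smoothing. It is bounded by a constant times $(1+|x|^2)\alpha_t/\sigma_t$, and $\int_0^\infty\alpha_t/\sigma_t\,dt=\pi$. So $U$ is continuous with at most quadratic growth, and so is $G$.

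For $\mu\in\mathcal P$, put $r_t^\mu=\nabla\log(\mu_t/\phi)$. Tweedie's formula gives $\mathbb E[Z/\sigma_t-X_t\mid X_t]=-r_t^\mu(X_t)$ when $x\sim\mu$. De Bruijn's identity [24, §5.2] gives $D_{\rm KL}(\mu\|\phi)=\frac12\int_0^\infty\mathbb E_{\mu_t}|r_t^\mu|^2dt$. Therefore

$$\mathbb E_\mu U+\int\mu\log\mu=\frac12\int_0^\infty\mathbb E_{\mu_t}|r_t-r_t^\mu|^2dt.\tag{10}$$

Take $\mu\propto e^{-U}\mathbf 1_{|x|\le R}$ and let $R\to\infty$. Since the right side is nonnegative, $\int e^{-U}\le1$, that is, $I\ge0$. Taking $\mu=q$ gives $D_{\rm KL}(q\|\hat q)+I=J$. For $s=s^*$ both terms must vanish, so (1) is then a continuous version of $-\log q$.

Identity (10) for $s^*$ now reads $D_{\rm KL}(\mu\|q)=\frac12\int\mathbb E_{\mu_t}|r_t^*-r_t^\mu|^2dt$. Subtracting it from (10) yields

$$\mathbb E_\mu[U-U^*-G]=\int_0^\infty\mathbb E_{\mu_t}\big[\delta_t\cdot(r_t^*-r_t^\mu)\big]dt.$$

Cauchy–Schwarz gives (2). ∎

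### B.2 Exponential moments of the potential error

Write $D=U-U^*$, so that $\hat q/q=e^{I-D}$. Fix $B>0$ and set $g=g(B)$ and $\rho=g/B$. Note that $I\le J\le g$.

**Lemma 1.** *Suppose that $\rho\le1/6$.*

*(i) If $\nu$ is a probability density with $\nu\le e^Bq$, then $\log\mathbb E_\nu e^{\pm D}\le2\sqrt{gB}\pm g$.*

*(ii) Let $\kappa\ge1$. If $2\sqrt\rho+\rho\le1/\kappa$, then $\|e^D\|_{L^\kappa(q)}\le e^{(\kappa+1)g}$. If $2\sqrt\rho\le1/\kappa$, then $\|e^{-D}\|_{L^\kappa(q)}\le e^{\kappa g}$.*

*Proof.* Let $\mu\in\mathcal P$ and $K=D_{\rm KL}(\mu\|q)$. If $K>B$, convexity shows that $(B/K)\mu+(1-B/K)q$ is admissible in (3). Since $G\ge0$, we obtain $\mathbb E_\mu G\le\rho M$ in all cases, where $M=\max(K,B)$.

The functions $z\mapsto2\sqrt{Mz}\pm z$ increase on $[0,M]$. Thus (2) gives

$$\pm\mathbb E_\mu D\le2\sqrt{K\,\mathbb E_\mu G}\pm\mathbb E_\mu G\le(2\sqrt\rho\pm\rho)\max(K,B).\tag{11}$$

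For continuous $f$, the Gibbs principle states that $\log\mathbb E_\nu e^f=\sup_\mu\{\mathbb E_\mu f-D_{\rm KL}(\mu\|\nu)\}$. By monotone convergence it suffices to take $\mu\propto\nu e^f\mathbf 1_{|x|\le R}$, and these densities belong to $\mathcal P$.

For (i), the bound $\nu\le e^Bq$ gives $D_{\rm KL}(\mu\|\nu)\ge(K-B)_+$. Since $2\sqrt\rho\pm\rho\le1$,

$$\log\mathbb E_\nu e^{\pm D}\le\sup_{K\ge0}\big\{(2\sqrt\rho\pm\rho)\max(K,B)-(K-B)_+\big\}=(2\sqrt\rho\pm\rho)B.$$

For (ii), we have $\log\|e^{\pm D}\|_{L^\kappa(q)}=\sup_\mu\{\pm\mathbb E_\mu D-K/\kappa\}$. When $K>B$, the expression is nonpositive by (11). When $K\le B$, use the first inequality in (11), together with $\mathbb E_\mu G\le g$ and $2\sqrt{gK}-K/\kappa\le\kappa g$. ∎

### B.3 Proof of the rate law and its optimality

*Proof of Theorem 1.* Define the transition-state ensemble $\nu=|\nabla h|^2q/k(q)$. It is a probability density with $\nu\le e^Bq$. Using $h$ as a trial function in (4),

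$$k(\hat q)\le\int|\nabla h|^2\hat q=k(q)\,e^I\,\mathbb E_\nu e^{-D}\le k(q)\,e^{I+2\sqrt{gB}-g}.$$

For the other direction, let $f$ be admissible in (4). Then $h+z(f-h)$ is admissible for every real $z$, so minimality gives $\int\nabla f\cdot\nabla h\;q=k(q)$. By Cauchy–Schwarz,

$$k(q)^2\le\int|\nabla f|^2\hat q\ \int|\nabla h|^2\frac{q^2}{\hat q}=\Big(\int|\nabla f|^2\hat q\Big)\,k(q)\,e^{-I}\,\mathbb E_\nu e^D.$$

Take the infimum over $f$ and apply Lemma 1(i) to get $k(q)\le k(\hat q)e^{2\sqrt{gB}+g-I}$. The two inequalities are (5), and $0\le I\le g$ gives the last claim. ∎

The same argument applies to several cores with arbitrary boundary values. It therefore also compares the quadratic forms that define multistate transition fluxes.

*Proof of Proposition 2.* We have $q^a(x)=\phi(x)e^{-a^2/2}\cosh(ax)$. Its relative score is $\alpha_ta\tanh(\alpha_tay)$, which satisfies (A1). In one dimension,

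$$k(q^a)^{-1}=\int_{-1}^1\frac{dx}{q^a(x)}=\Theta\big(a^{-1}e^{a^2/2}\big),\qquad h'=\frac{k(q^a)}{q^a}\ \text{ on }(-1,1).$$

Hence $\|h'\|_\infty=\Theta(a)$ and $B=a^2/2+O(\log a)$. Also,

$$\log[k(q^a)/k(q^{a+\eta})]=\eta a+O(1).\tag{12}$$

Let $\chi(z)=\tanh z+z\operatorname{sech}^2z$. Then $\delta_t(y)=\alpha_t\int_a^{a+\eta}\chi(\alpha_tcy)\,dc$. The function $(\chi^2-1)_+$ is integrable, and $\alpha_tcX_t$ has density at most $1/(\alpha_tc\sigma_t)$. So $\mathbb E\chi(\alpha_tcX_t)^2\le1+C'/(\alpha_tc\sigma_t)$ uniformly in $x$, for an absolute constant $C'$.

Jensen's inequality in $c$, followed by integration in $t$, gives $g(B)\le\sup G\le\frac12\eta^2(1+O(1/a))$. Thus $2\sqrt{g(B)B}\le(1+o(1))|\eta|a$. Since $\hat q=q^{a+\eta}$, Theorem 1 and (12) give the reverse inequality. ∎

### B.4 Proof of the relaxation bounds

*Proof of (7).* If $g=0$, then $\hat q=q$. Otherwise set $\kappa=\frac13\sqrt{B/g}\ge\frac83$, and define $m\in(2,4]$ by $2/m+1/\kappa=1$. Norms in this proof are taken under $q$.

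Let $Q_\tau$ be the semigroup generated by $\Delta-\nabla U^*\cdot\nabla$. The spectral theorem gives

$$\|\nabla Q_\tau u\|_2^2\le\tau^{-1}e^{-\lambda\tau}\|u\|_2^2.$$

The curvature bound implies the reverse Poincaré inequality [24, Theorem 4.7.2],

$$|\nabla Q_\tau u|^2\le\frac L{1-e^{-2L\tau}}\,Q_\tau|u|^2\le\frac{1+L\tau}\tau\,\|u\|_\infty^2.$$

Riesz–Thorin interpolation yields $\|\nabla Q_\tau u\|_m\le\tau^{-1/2}e^{-\lambda\tau/m}(1+L\tau)^{1/(2\kappa)}\|u\|_m$.

Now $1+L\tau\le e^B(1+\lambda\tau)$, and Jensen's inequality gives $\int_0^\infty z^{-1/2}e^{-z/4}(1+z)^{1/4}dz\le2\sqrt\pi\,3^{1/4}<\sqrt{22}$. Hence $j=\int_0^\infty\nabla Q_\tau u\,d\tau$ satisfies

$$\|j\|_m^2\le22\,\lambda^{-1}e^{B/\kappa}\|u\|_m^2.$$

If $\mathbb E_qu=0$, then $Q_\tau u\to0$, and so $\mathbb E_q[uf]=\mathbb E_q[j\cdot\nabla f]$ for $f\in C_c^\infty$.

Choose $u=(O-\mathbb E_{\hat q}O)\,\hat q/q$. It has mean zero and $|u|\le e^{I-D}$. Lemma 1(ii) with exponent 4 gives $\|u\|_m\le\|u\|_4\le e^{5g}$. The lemma also applies to $e^D$ with exponent $\kappa$, because $1/\kappa=3\sqrt\rho$.

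If $\int|\nabla f|^2\hat q\le1$, Cauchy–Schwarz and Hölder's inequality give

$$\operatorname{Cov}_{\hat q}(O,f)^2\le\mathbb E_q\big[|j|^2e^{D-I}\big]\le\|j\|_m^2\,\|e^D\|_\kappa\le22\,\lambda^{-1}e^{B/\kappa+\kappa g+11g}.$$

Since $g\le\sqrt{gB}/8$, the exponent is at most $(3+\frac13+\frac{11}8)\sqrt{gB}\le5\sqrt{gB}$. ∎

*Proof of (8).* Work in $L^2(\hat q\otimes\phi)$, with

$$\mathcal L=\Delta_x-\nabla U\cdot\nabla_x,\qquad \mathcal K=v\cdot\nabla_x-\nabla U\cdot\nabla_v+\gamma(\Delta_v-v\cdot\nabla_v).$$

For smooth $U$, compactly supported smooth functions form a core for the self-adjoint operator $\mathcal L$ [24, §3.2] and for the generator $\mathcal K$ [25, §5.2]. The integrations by parts below extend from these cores by closure.

Center $O$, and let $\|O\|_{-1}=\sup\{\langle O,f\rangle:f\in C_c^\infty(\mathbb R^d),\ \|\nabla f\|\le1\}$. Put $u=(\epsilon-\mathcal K)^{-1}O$. The discounted autocovariance integral is

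$$c=\langle O,u\rangle=\epsilon\|u\|^2+\gamma\|\nabla_vu\|^2.$$

Testing $(\epsilon-\mathcal K)u=O$ against $f(x)$ gives $\langle O,f\rangle=\epsilon\langle u,f\rangle+\langle\nabla_vu,\nabla f\rangle$. Thus $\langle O,f\rangle^2\le c\,(\epsilon\|f\|^2+\|\nabla f\|^2/\gamma)$, and $\liminf_{\epsilon\downarrow0}c\ge\gamma\|O\|_{-1}^2$.

Next test against $v\cdot\nabla\psi(x)$, with $\psi\in C_c^\infty$. This function is orthogonal to $O$, so Gaussian integration by parts gives

$$\langle u,-\mathcal L\psi\rangle=\big\langle\nabla_vu,\ (\nabla^2\psi)v+(\gamma+\epsilon)\nabla\psi\big\rangle.$$

Bochner's identity gives $\|\nabla^2\psi\|^2\le\|\mathcal L\psi\|^2+L\|\nabla\psi\|^2$. Therefore

$$\langle u,-\mathcal L\psi\rangle^2\le\frac c\gamma\Big(\|\mathcal L\psi\|^2+\big(L+(\gamma+\epsilon)^2\big)\|\nabla\psi\|^2\Big).$$

This extends by closure to $\psi=(z-\mathcal L)^{-1}O$. For that choice, $\|\nabla\psi\|\le\|O\|_{-1}$, and $-\mathcal L\psi\to O$ as $z\downarrow0$. We obtain $\gamma c\le\|O\|^2+(L+(\gamma+\epsilon)^2)\|O\|_{-1}^2$. Let $\epsilon\downarrow0$, use $\|O\|^2\le\frac14$, and take the supremum over $O$. ∎

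*Proof of (9).* Let $f$ be admissible in (4). Truncation does not increase its energy, so assume $0\le f\le1$. Such functions are limits of $C_c^\infty$ functions in $H^1(\hat q)$. For $O=\mathbf 1\{f>\mathbb E_{\hat q}f\}$,

$$\operatorname{Cov}_{\hat q}(O,f)=\tfrac12\mathbb E_{\hat q}|f-\mathbb E_{\hat q}f|\ge\tfrac12\min_i\hat q(S_i).$$

Hence $\Sigma(\hat q)\ge\min_i\hat q(S_i)^2/(4k(\hat q))$. Jensen's inequality and (11), applied to $q$ conditioned on $S_i$, give $\hat q(S_i)\ge q(S_i)e^{-2\sqrt{gB}-g}$. Theorem 1 completes the proof. ∎

### B.5 Proof of the trajectory bound

Set $t_0=2^{-N}$ and $\varepsilon_t^2=\mathbb E_{q_t}|\delta_t|^2$. Unmarked norms are in $L^2(q)$. By Gaussian integration by parts, $D=G_++A+V$, where

$$G_+=\frac12\int_{t_0}^\infty P_t|\delta_t|^2dt,\qquad A=\int_{t_0}^\infty P_t\big[\nabla\!\cdot\delta_t+\delta_t\cdot s_t^*\big]dt,$$

and $V$ is the contribution of $t<t_0$. We use $\nabla P_tf=(\alpha_t/\sigma_t)\mathbb E[f(X_t)Z]$ and $\alpha_t^2/\sigma_t^2\le1/t$.

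**The linear term.** Split $[t_0,\infty)$ into $N$ dyadic intervals and $[1,\infty)$. The contribution of an interval $[a,b)$ to $A$ is $P_aH$, where

$$H=\int_a^bP_{t-a}\big[\nabla\!\cdot\delta_t+\delta_t\cdot s_t^*\big]dt.$$

This $H$ is the function $U-U^*-G$ for the target $q_a$ and the error field $\delta_{a+t}\mathbf 1_{t<b-a}$, which again satisfy (A1).

Apply (2) to this target. Taking $\mu=q_a$ shows that $H$ has mean zero. Now take $\mu=(1+zf)q_a$, with $f$ bounded and centered. Its relative entropy is $\frac12z^2\mathbb E_{q_a}f^2+o(z^2)$. Letting $z\to0$ gives

$$(\mathbb E_{q_a}[fH])^2\le\mathbb E_{q_a}f^2\int_a^b\varepsilon_t^2dt,\qquad\text{so}\qquad\mathbb E_{q_a}H^2\le\int_a^b\varepsilon_t^2dt.$$

Bessel's inequality gives $|\nabla P_aH|^2\le a^{-1}P_aH^2$. On each interval, $1/a\le2/\min(t,1)$. Summing with Cauchy–Schwarz,

$$\|\nabla A\|\le\sqrt{2(N+1)\mathcal E_N}.\tag{13}$$

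**The low-noise term.** Differentiating (1) for $s$ and for $s^*$,

$$\nabla V=\int_0^{t_0}\alpha_t\,\mathbb E\big[(\nabla s_t)^{\!\top}\delta_t+(\nabla\delta_t)^{\!\top}(s_t^*+Z/\sigma_t)\big]dt.$$

When $x\sim q$, the vector $s_t^*(X_t)+Z/\sigma_t$ is $Z/\sigma_t$ minus its conditional mean. Its mean square is therefore at most $d/\sigma_t^2$. Hence

$$\|\nabla V\|\le L\sqrt{2Jt_0}+4L\sqrt{dt_0}\le5L\sqrt{dt_0}.\tag{14}$$

**The quadratic term.** The mean of any law $\mu$ has squared norm at most $2D_{\rm KL}(\mu\|\phi)$. Applied to the law of $Z$ tilted by $f(X_t)\ge0$, this gives

$$|\nabla P_tf|^2\le\frac2t\,P_tf\cdot\operatorname{Ent}(f(X_t)\mid x).$$

Take $f=|\delta_t|^2$ and use Cauchy–Schwarz in $t$. We obtain

$$|\nabla G_+|^2\le G_+R,\qquad R(x)=\int_{t_0}^\infty\operatorname{Ent}\big(|\delta_t(X_t)|^2\mid x\big)\frac{dt}t.\tag{15}$$

Jensen's inequality gives $\mathbb E_qR\le\mathcal E_N$.

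**An intermediate dynamics.** The factor $G_+$ in (15) may be large, so we compare both processes with one that avoids the region where this happens. Let $w\propto qe^{-G_+}$. Its normalizing constant is at least $e^{-J}$. Thus $w\le e^{J-G_+}q$ and $D_{\rm KL}(w\|q)\le J$. Since $ze^{-z}\le e^{-1}$,

$$\mathbb E_w|\nabla G_+|^2\le e^{J-1}\mathcal E_N.$$

Let $\mathbb Q$ be the stationary path law of (6) with potential $U^*+G_+$. All three forces are continuous with linear growth, so Girsanov's theorem applies and gives

$$D_{\rm KL}(\mathbb Q\|\mathbb P^*)\le J+\frac T{4\gamma}e^{J-1}\mathcal E_N,\qquad D_{\rm KL}(\mathbb Q\|\mathbb P)\le J+\frac T{4\gamma}e^J\big(\|\nabla A\|+\|\nabla V\|\big)^2.$$

Apply Pinsker's inequality to each, and insert (13), (14) and $J\le\frac12$. The triangle inequality proves Theorem 3, because $(e^{-1/4}+\sqrt2\,e^{1/4})/\sqrt8<1$ and $5e^{1/4}/\sqrt8<3$. ∎

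### B.6 Discussion

**Why the zero-time force does not obey the same law.** Take $q=\mathcal N(0,b^2)$ and $\delta_t\equiv\eta\alpha_t$, with cores $(-\infty,-b]$ and $[b,\infty)$. Then $G\equiv\eta^2/2$, and the kinetic barrier does not depend on $b$. For small $\eta$, Theorem 1 gives the denoising potential a relative rate error $O(|\eta|)$, uniformly in $b$.

The zero-time force instead has equilibrium law $\mathcal N(\eta b^2,b^2)$. By the one-dimensional formula of B.3, its rate is too small by a factor of at least $e^{\eta^2b^2/2}$. A force read from one noise level accumulates error with distance, and (2) has no such dependence.

**Why rates need more than the mean loss.** Lowering the density on a barrier region by a fixed factor changes the rate by a comparable factor. The cost in relative entropy is only of the order of that region's probability. For the exact scores of the modified density, $J$ equals this cost. Some control of errors on rare ensembles, such as (3), is therefore unavoidable.
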